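# Predicting one node of a nonlinear graph diffusion: almost-linear query cost for $q$-Huber cuts, exponential cost for $q$-norm cuts with $q\neq2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The PageRank label score of one node can be estimated to fixed additive error with $O(1/\gamma)$ random walk steps, where $\gamma$ is the localization parameter. The sizes of the graph and the seed set do not matter. We ask which of the generalized local graph cuts of Liu and Gleich keep this property, for a fixed loss $\ell$ and a fixed additive error. Suppose $\ell$ is strongly convex, has a Lipschitz derivative, and satisfies $\ell''(t)=\ell''(0)+o(t)$, as the $q$-Huber loss does. Then $(1/\gamma)^{1+o(1)}$ steps suffice on every weighted graph, which is optimal up to the $o(1)$. In contrast, for every $q>1$ other than $2$ and any sparsity penalty below a constant, the $q$-norm cut needs $\exp(\Omega(\gamma^{-1/(q-1)}))$ queries for error $1/5$, even on bounded-degree forests. We match this up to a factor $\log^2(1/\gamma)$ in the exponent. For $1<q<2$ and a small constant error, a lower bound exponential in a smaller power of $1/\gamma$ holds at a random node of a stochastic block model.

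## 1 Introduction

Graph-based learning often needs a prediction at only one node. The graph may be enormous, and so may the set of labeled nodes. Linear diffusions handle this situation well. The PageRank score of a node $v$ for a seed set $S$ is the probability that a random walk from $v$, stopped at each step with probability $\gamma/(1+\gamma)$, ends in $S$. A few walks of length about $1/\gamma$ estimate it [3]. Working outward from the queried node is also what lets PageRank-based graph neural networks scale [4].

Liu and Gleich [1] replaced the quadratic loss behind PageRank by a general convex loss, in order to capture cluster boundaries better. Their main example is the power $|t|^q/q$. They also introduced two hybrids: the $q$-Huber loss is quadratic near zero and a power elsewhere, and the Berq loss is the reverse. Their case for these objectives rests on their being about as cheap as PageRank, and they conjectured that they would improve PageRank-based neural networks. They generalized the push method [2], which works outward from the seeds at a cost proportional to $\operatorname{vol}(S)$. No counterpart of the random walk estimator was given.

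The obstacle is that a nonlinear diffusion weights each edge according to the unknown values at its endpoints. Estimating those values recursively, as in sparse sampling [10], gives a recursion as deep as the walk is long. The cost is then exponential in a power of $1/\gamma$.

We show that this cost is unavoidable for some losses and can be removed almost entirely for others. The table gives the worst-case number of queries for a fixed loss and a fixed additive error $\varepsilon\le1/5$, as $\gamma\to0$. The lower bounds assume that the sparsity penalty is below a constant.

| Loss | Lower bound | Upper bound |
|---|---|---|
| $q$-Huber; any even $C^3$ loss with $\ell''>0$ | $\Omega(1/\gamma)$ | $(1/\gamma)^{1+o(1)}$ |
| $\lvert t\rvert^q/q$ with $q>1$, $q\ne2$; Berq | $\exp(\Omega(\gamma^{-1/(q-1)}))$ | $\exp(O(\gamma^{-1/(q-1)}\log^2\frac1\gamma))$ |
| $t^2/2+\lvert t\rvert^q/q$, $2<q<3$ | $\exp(\Omega(\gamma^{-(3-q)/(q-1)}))$ | |
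| $t^2/2+\lvert t\rvert^3/3$ | | $\exp(O(\log^2\frac1\gamma))$ |
| $t^2/2+\lvert t\rvert^q/q$, $q>3$ | $\Omega(1/\gamma)$ | $(1/\gamma)^{1+o(1)}$ |

Thus Huber smoothing, which saved about a third of the running time in an experiment of [1], makes an exponential difference for this task. The last three rows show that strong convexity and a Lipschitz derivative are not enough, and that the dividing line is at third order.

Section 2 states the problem and three basic tools. Section 3 gives the algorithms. The main idea is that a walk crosses only a bounded expected number of edges on which a Huber loss is nonlinear. Bisection and reweighting can account for these edges without evaluating the solution along the whole walk. Section 4 proves the lower bounds, including one for typical nodes. Section 5 discusses related work and limitations.

## 2 Generalized local graph cuts at a single node

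Let $G$ be a finite, undirected, weighted graph with degrees $d_i>0$ and random walk matrix $P_{ij}=w_{ij}/d_i$. Let $s$ be the indicator vector of the seed set $S$. A *loss* is an even $C^1$ function $\ell$ whose derivative $f=\ell'$ is strictly increasing. The generalized local graph cut of [1] is the unique minimizer $x\in[0,1]^V$ of
$$\sum_{\{i,j\}\in E}w_{ij}\,\ell(x_i-x_j)+\gamma\sum_i d_i\,\ell(x_i-s_i)+\kappa\gamma\sum_i d_ix_i\qquad\text{subject to }x\ge0 .$$
Its KKT conditions say that
$$F_i(x):=\sum_jP_{ij}f(x_j-x_i)+\gamma\big(f(s_i-x_i)-\kappa\big)\le0, \tag{1}$$
with equality where $x_i>0$. We assume $0\le\kappa\le f(1)$, since $x=0$ for larger $\kappa$.

For $1<q<2$, $0<\delta<1$ and $t>0$, the $q$-Huber loss has $f(t)=\min(\delta^{q-2}t,\,t^{q-1})$. The Berq loss has $f(t)=\max(\delta^{2-q}t^{q-1},\,t)$.

**Queries.** An algorithm receives a node $v$ and must estimate $x_v$. Our algorithms use only *step queries*. A step query at a node $i$ already seen returns $s_i$ and a neighbor drawn from $P_{i\cdot}$. Our lower bounds use unweighted graphs and allow stronger *list queries*. A list query returns either all neighbors of a node already seen or a uniformly random node, with their seed indicators.

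**Conventions.** The letters $c,C$ and implied constants are positive and depend only on the loss and the target error, unless stated otherwise. We take $\gamma$ smaller than such a constant. Unmarked norms are sup norms.

It is convenient to work with unconstrained systems
$$\mathcal E_i(u):=\sum_jP_{ij}f(u_j-u_i)+\gamma g_i(u_i)=0 . \tag{2}$$
Here $f$ is odd, continuous and increasing on $\mathbb R$. For constants $0<\lambda\le1\le\Lambda$, we always assume that
$$\text{all secant slopes of }-g_i\text{ lie in }[\lambda,\Lambda],\qquad |g_i(0)|\le\Lambda. \tag{3}$$
System (2) is the optimality condition of a strongly convex function, so it has a unique solution.

**Lemma 2.1 (comparison).** If $z\ge0$ and $F(z)\le0$, then $x\le z$. If $F_i(z)\ge0$ wherever $z_i>0$, then $z\le x$. Likewise, $\mathcal E(z)\le0$ implies $u\le z$, and $\mathcal E(z)\ge0$ implies $z\le u$.

*Proof.* In the first case, suppose $x-z$ has a positive maximum at $i$. Then $x_i>0$ and $x_j-x_i\le z_j-z_i$ for all $j$. Hence $0=F_i(x)<F_i(z)\le0$, a contradiction. The other cases follow in the same way. ∎

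Put $R=\Lambda/\lambda$. For $\theta\in[0,1]$, let $u^\theta$ solve (2) with $g_i$ replaced by $g_i-(1-\theta)g_i(0)$, and call the corresponding residual $\mathcal E^\theta$. Comparison gives
$$u^0=0,\qquad u^1=u,\qquad \|u^\theta-u^{\theta'}\|\le R|\theta-\theta'|. \tag{4}$$
Note also that $-u$ solves a system of the same form.

**Lemma 2.2 (removing the constraint).** Fix a loss and $\varepsilon>0$. There are constants $\eta,\lambda,\Lambda>0$ and smooth functions $g^{(0)},g^{(1)}$, satisfying (3) and $|g''|\le\Lambda$, with the following property. Let $\tilde f$ be odd, continuous and increasing, with $|\tilde f-f|\le\eta\gamma$ on $[-1,1]$. Then the solution of (2) with $\tilde f$ and $g_i=g^{(s_i)}$ satisfies $\|u-x\|\le\varepsilon$.

*Proof.* Extend $f$ with slope $1$ outside $[-1,1]$, and put $2\eta=\inf_t\,(f(t+\varepsilon)-f(t))>0$. Let $g^{(s)}$ be a mollification, within $\eta$, of
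$$z\mapsto f(s-z)-\kappa+\kappa\max(-z,0)/\varepsilon .$$
Its derivative is continuous, negative, and constant on each far half-line. The required bounds therefore hold, uniformly in $\kappa\in[0,f(1)]$.

For $z\in[0,1]$ we have
$$g^{(s)}(z+\varepsilon)\le f(s-z)-\kappa-\eta,\qquad g^{(s)}(z-\varepsilon)\ge f(s-z)-\kappa+\eta,\qquad g^{(s)}(-\varepsilon)\ge\eta .$$
The first inequality gives $\mathcal E(x+\varepsilon)\le F(x)\le0$. The second gives $\mathcal E_i(x-\varepsilon)\ge F_i(x)=0$ where $x_i>0$. The third gives $\mathcal E_i(x-\varepsilon)\ge0$ where $x_i=0$, because all edge terms are nonnegative there. Apply Lemma 2.1. ∎

We describe our algorithms as if they computed entire vectors $y_1,\dots,y_L$, called *levels*. Each level has a target vector, determined by the earlier levels, and a sup-norm tolerance. The next lemma turns such a description into a local algorithm.

**Lemma 2.3 (nested sampling).** Suppose each level has a routine that, given $i$, reads at most $N\ge2$ entries of earlier levels and makes at most $Q$ step queries. Suppose that, whenever all earlier levels meet their tolerances, the routine returns entry $i$ of its target within tolerance with probability at least $3/4$. Then $Q(NL)^{O(L)}$ step queries suffice to output, with probability at least $0.9$, the entry $y_L(v)$ of some sequence of levels that meets all tolerances.

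*Proof.* Evaluate entries recursively on demand and store them. Use the median of $m=O(L\log(NL))$ runs for each entry. At most $(Nm+1)^L$ entries are evaluated, and we choose $m$ so that $e^{-m/8}(Nm+1)^L\le0.1$.

For the analysis, give every pair $(k,i)$ its own random coins, including the outcomes of its step queries. Define $y_k(i)$ by induction on $k$ as the median obtained from $y_1,\dots,y_{k-1}$, if this median is within tolerance. Otherwise call $(k,i)$ *bad* and let $y_k(i)$ be the target value. These vectors meet all tolerances, and the algorithm agrees with them unless it evaluates a bad pair.

Condition on the coins of all levels other than $k$ and of the level-$k$ pairs evaluated so far. The next new level-$k$ pair is then determined, and it is bad with probability at most $e^{-m/8}$. A union bound finishes the proof. ∎

## 3 Random walk algorithms

**Definition 3.1.** A loss is *nearly quadratic* if the secant slopes of $\ell'$ on $[-1,1]$ lie between two positive constants, and $\ell''$ exists near zero with $\ell''(t)=\ell''(0)+o(t)$.

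Examples are the $q$-Huber loss, $t^2/2+|t|^q/q$ for $q>3$, and every even $C^3$ loss with $\ell''>0$ on $[-1,1]$. The last class includes $(t^2+\delta^2)^{q/2}$ and $\log\cosh(t/\delta)$.

**Theorem 3.2.** Fix a nearly quadratic loss and $\varepsilon\in(0,1)$. For every graph, seed set, $\kappa$ and node $v$, the entry $x_v$ can be estimated within $\varepsilon$, with probability at least $0.9$, using
$$\gamma^{-1}\exp\!\big(C(\log\log\tfrac1\gamma)^4\big)$$
step queries. If $\ell$ is exactly quadratic near zero and $\kappa=0$, then $\gamma^{-1}\exp(C\log^4(\varepsilon^{-1}\log\frac1\gamma))$ queries suffice, with $C$ independent of $\varepsilon$.

**Theorem 3.3.** Fix $\varepsilon\in(0,1)$. For $\ell(t)=|t|^q/q$ with $q>1$, and for the Berq loss, the same task needs at most $\exp(C\gamma^{-1/(q-1)}\log^2\frac1\gamma)$ step queries. For $\ell(t)=t^2/2+|t|^3/3$ it needs at most $\exp(C\log^2\frac1\gamma)$.

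Sections 3.1–3.3 prove Theorem 3.2, and Section 3.4 proves Theorem 3.3.

### 3.1 Useful observations

Rescale $\ell$ and $\kappa$ so that $f'(0)=1$, and extend $f$ with slope $1$ outside $[-1,1]$. By Lemma 2.2 it suffices to solve (2). If $\kappa=0$, we skip that lemma and take $g_i(z)=f(s_i-z)$. Then $u\ge0$ by comparison, so $u=x$. In either case we may assume that the secant slopes of $f$ also lie in $[\lambda,\Lambda]$.

Write $\Delta_{ij}=u_j-u_i$. The next lemma gives one potential function that works for every relevant reweighting of the edges.

**Lemma 3.4.** Suppose $|f(t)-t|\le Kt^2$ for all $t$. There are constants $\mu,C_1,W$, depending only on $\lambda,\Lambda,K$, with the following property. Put $U_i=e^{\mu(u_i+R)}$ and $\omega_i=W-U_i$. Then $1\le\omega_i\le W$. For all $c_{ij}\in[\lambda,\Lambda]$ with $|c_{ij}-1|\le K|\Delta_{ij}|$,
$$\sum_jP_{ij}c_{ij}(U_j-U_i)\ge\sum_jP_{ij}\Delta_{ij}^2-C_1\gamma, \tag{5}$$
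$$\sum_jP_{ij}c_{ij}(\omega_i-\omega_j)+\gamma\lambda\omega_i\ge\sum_jP_{ij}\Delta_{ij}^2+\gamma. \tag{6}$$

*Proof.* Let $t=\Delta_{ij}$, so $|t|\le2R$. We claim that, for large $\mu$,
$$c_{ij}(e^{\mu t}-1)\ge\mu f(t)+t^2.$$
Choose $a>0$ with $e^z-1\ge z+az^2$ for all $z\ge-2R$. If $\mu t\ge-2R$, the left side is at least $\mu f(t)+(\lambda a\mu^2-2K\mu)t^2$. Otherwise it is at least $-\Lambda\ge\mu\lambda t/2\ge\mu f(t)+\mu\lambda|t|/2$. Both bounds give the claim for large $\mu$.

Multiply the claim by $P_{ij}U_i$ and sum over $j$. We have $1\le U_i\le e^{2\mu R}$, and (2) gives $|\sum_jP_{ij}f(\Delta_{ij})|\le\gamma\Lambda(1+R)$. This proves (5). Taking $W=e^{2\mu R}+(C_1+1)/\lambda$ gives (6). ∎

**Lemma 3.5.** At the cost of changing $u$ by at most $\varepsilon$, we may assume that $f(t)=t$ on $[-\delta,\delta]$ for some constant $\delta\in(0,1)$.

*Proof.* By Definition 3.1, there is $K$ such that every secant slope of $f$ inside $[-t,t]$ is within $Kt$ of $1$. Use this $K$ in Lemma 3.4. Choose $\zeta>0$ with $\zeta W\le\varepsilon$ and $\zeta\mu e^{2\mu R}\le1$. Then choose $\delta$ with $|f(t)-t|\le\zeta t^2$ on $[-\delta,\delta]$.

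Let $\tilde f$ be odd, equal to $t$ on $[0,\delta]$, and equal to $f(t)-f(\delta)+\delta$ for $t>\delta$. Its secant slopes lie in $[\lambda,\Lambda]$, and $|\tilde f(t)-f(t)|\le\zeta t^2$ everywhere.

Put $z=u+\zeta\omega$. Each $z_j-z_i$ lies between $0$ and $\Delta_{ij}$. Hence
$$f(z_j-z_i)=f(\Delta_{ij})+\zeta c_{ij}(\omega_j-\omega_i)$$
for weights $c_{ij}$ allowed in Lemma 3.4. By (3) and (6), $\mathcal E_i(z)\le-\zeta\sum_jP_{ij}\Delta_{ij}^2$. Replacing $f$ by $\tilde f$ therefore leaves the residual nonpositive, so the new solution is at most $u+\varepsilon$. The same argument for $-u$ gives the lower bound. ∎

This lemma is not needed if the loss is already quadratic near zero. In the rest of the proof of Theorem 3.2, constants depend only on $\lambda,\Lambda,\delta$.

The algorithm raises $\theta$ from $0$ to $1$ in $\lceil8R/\delta\rceil$ equal stages. Consider one stage, from $u=u^\theta$ to $u'=u^{\theta'}$. Set
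$$J=\lceil\log_2(1/\gamma)\rceil,\qquad r=\delta/20,\qquad\rho=r/J .$$
The previous stage supplies a *guide* $y$ with $\|y-u\|\le\rho/8$. Define the *steep* edges and their rate by
$$B=\{(i,j):|y_j-y_i|>\delta/2\},\qquad\beta_i=\sum_{j:(i,j)\in B}P_{ij}.$$
Outside $B$, (4) gives $|u'_j-u'_i|\le\delta$. So the system for $u'$ is linear on every edge that is not steep.

On $B$ we have $|\Delta_{ij}|\ge\delta/4$. Apply Lemma 3.4 to $u$ with $K=4\Lambda/\delta$. For all $c_{ij}\in[\lambda,\Lambda]$ that equal $1$ outside $B$, it gives
$$\sum_jP_{ij}c_{ij}(\omega_i-\omega_j)+\gamma\lambda\omega_i\ge\tfrac{\delta^2}{16}(\beta_i+\gamma). \tag{7}$$
Let $X_t$ be the ordinary random walk, $\alpha=1/(1+\gamma\Lambda)$, and $M=(1+\gamma\Lambda)I-P$. Taking all $c_{ij}=1$ in (7) gives $M\omega\ge\delta^2\beta/16$. Since $M^{-1}\ge0$,
$$(M^{-1}\beta)_i=\mathbb E_i\sum_{t\ge0}\alpha^{t+1}\mathbf 1_B(X_t,X_{t+1})\le C. \tag{8}$$

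**Lemma 3.6.** There is a constant $c_0\in(0,1)$ such that the following hold from every starting node whenever $m\le c_0\rho/\gamma$.

(a) With probability at least $c\rho$, we have $u(X_t)>u(X_0)-\rho/4$ for all $t\le m$. The same holds for $-u$.

(b) Let $\sigma_0=0$, and let $\sigma_k$ be the first $t>\sigma_{k-1}$ with $|u(X_t)-u(X_{\sigma_{k-1}})|\ge r/4$. Then $\Pr(\sigma_k\le m)\le2e^{-ck}$.

*Proof.* By (5), $Y_t=U(X_t)+C_1\gamma t$ is a positive submartingale. It is bounded by $C$ up to time $m$.

(a) Let $p$ be the probability in question. Stopping at the first violation or at time $m$ gives
$$U(X_0)\le U(X_0)e^{-\mu\rho/4}+p\,e^{2\mu R}+C_1c_0\rho .$$
For small $c_0$ this forces $p\ge c\rho$.

(b) Optional stopping and positivity give
$$\sum_k\mathbb E\,(Y_{\sigma_k\wedge m}-Y_{\sigma_{k-1}\wedge m})^2\le\mathbb E\,Y_m^2\le C.$$
If $\sigma_k\le m$, the $k$th increment has absolute value at least $\mu r/4-C_1c_0\rho\ge c$. By Markov's inequality there is a constant $k_0$ with $\Pr(\sigma_{k_0}\le m)\le1/2$ from every start. The strong Markov property gives the tail bound. ∎

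### 3.2 Summing over steep edges by bisection

A walk has about $1/\gamma$ edges, and by (8) few of them are steep. We cannot test them all, because each value of $y$ costs a recursive call. We also cannot expect to find every steep edge with few tests, since a jump that is quickly undone may leave no trace.

Instead we find certain times with conditional probability $\Omega(1/J)$, and then correct for that probability.

**Proposition 3.7.** Let $|\varphi(i,j)|\le1$ and $|\chi(i)|\le1$, and put
$$h_i=\sum_{j:(i,j)\in B}P_{ij}\varphi(i,j)+\gamma\chi(i).$$
For $\eta\le1/J$, the entry $(M^{-1}h)_v$ can be estimated within $\eta$ with probability at least $3/4$. This takes $N=\exp(O(\log^2\frac1\eta))$ evaluations of $y,\varphi,\chi$ and $N/\gamma$ step queries.

*Proof.* Extend $\varphi$ by zero outside $B$. Let $m=2^{k_*}$ be the largest power of two that is at most $c_0\rho/\gamma$, so $k_*\le J$. For $k\le k_*$ put
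$$H_k(i)=\mathbb E_i\sum_{t<2^k}\alpha^{t+1}\varphi(X_t,X_{t+1}).$$

*Step 1: a recursion for $H_k$.* Put $D_t=|y(X_t)-y(X_0)|$. The *prefixes* of an integer $t$ are the integers obtained by clearing any number of its lowest binary digits. They include $0$ and $t$. For times in $[0,2^k)$ we make three definitions.

- A time $a>0$ is a *record* if $D_a\ge r$ and $D_a\ge D_b+\rho$ for every prefix $b<a$ of $a$.
- A record is *marked* if none of its smaller prefixes is a record.
- A time $t$ is *exposed* if none of its prefixes is a record and $(X_t,X_{t+1})\in B$.

A time has at most $J$ nonzero prefixes. Induction along them shows:
$$\text{if no prefix of }t\text{ is a record, then }D_b\le r+J\rho=2r\text{ for all prefixes }b\text{ of }t. \tag{9}$$
In particular, an exposed time $t$ has $D_{t+1}\ge\delta/2-2r\ge2r+\rho$.

Let $2^{\nu(a)}$ be the largest power of two dividing $a$. The times with prefix $a$ form the interval $[a,a+2^{\nu(a)})$. A time with a record among its prefixes has exactly one marked prefix. Whether $a$ is marked depends only on $X_0,\dots,X_a$. The Markov property therefore gives
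$$H_k(i)=\mathbb E_i\Big[\sum_{a\text{ marked}}\alpha^aH_{\nu(a)}(X_a)+\sum_{t\text{ exposed}}\alpha^{t+1}\varphi(X_t,X_{t+1})\Big]. \tag{10}$$

*Step 2: finding the terms.* For each of the $4J+1$ thresholds $\xi\in\{0,\rho/2,\rho,\dots,2r\}$, bisect $[0,2^k)$ as follows. Test the midpoint $a$ of the current interval. Keep the left half if $D_a>\xi$, and otherwise keep the right half, which begins at $a$.

A marked time is *found* if some search tests it. An exposed time $t$ is *found* if some search ends in $[t,t+1)$. The nonzero prefixes of these times are tested on the way. So $O(J^2)$ evaluations of $y$ suffice to list all found times, and there are $O(J^2)$ of them.

We claim that a marked time $a$ is found with probability at least $c\rho$, conditional on $X_0,\dots,X_a$. Let $\xi$ be the least threshold that is at least $D_b$ for all prefixes $b<a$ of $a$. It exists by (9), and $D_a>\xi+\rho/2$.

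Apply Lemma 3.6(a) from $X_a$, to $u$ if $y(X_a)>y(X_0)$ and to $-u$ otherwise. Since $\|y-u\|\le\rho/8$, with probability at least $c\rho$ we have $D_t>\xi$ for all $a\le t\le2^k$.

On this event, consider the search with threshold $\xi$ while its interval contains $a$. A midpoint smaller than $a$ is a prefix of $a$, so the search moves right. At a midpoint larger than $a$ it moves left. Hence it eventually tests $a$, which proves the claim.

The same argument, started from $X_{t+1}$, shows that an exposed time $t$ is found with probability at least $c\rho$, conditional on $X_0,\dots,X_{t+1}$.

*Step 3: the estimator.*

> **Algorithm** `steep-sum`$(i,k,d)$
>
> 1. If $d=0$, return $0$. Otherwise draw a walk of length $2^k$ from $i$ and run the searches.
> 2. For each found marked time $a$, keep $X_0,\dots,X_a$ and redraw the rest of the walk until $a$ is found again. Let $n_a$ be the number of redraws.
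> 3. For each found exposed time $t$, obtain $n_t$ in the same way, keeping $X_0,\dots,X_{t+1}$.
> 4. Return $\sum_an_a\alpha^a\,$`steep-sum`$(X_a,\nu(a),d-1)+\sum_tn_t\alpha^{t+1}\varphi(X_t,X_{t+1})$, using fresh randomness in the recursive calls.

If a time is found with conditional probability $p$, its number of redraws is geometric with mean $1/p$. So every term of (10) receives expected weight exactly one. The only bias comes from stopping at depth $d$.

Unrolling (10) shows what is omitted. These are the terms $\alpha^{t+1}\varphi(X_t,X_{t+1})$ for which $t$ lies in $d$ nested marked intervals, each term counted once. For such $t$ there are times $0=a_0<a_1<\dots<a_d\le t$ between which $y$ changes by at least $r$, and hence $u$ changes by at least $r/2$.

If $\sigma_{j-1}\le a_{j-1}$, then one of $u(X_{a_{j-1}})$ and $u(X_{a_j})$ is at least $r/4$ away from $u(X_{\sigma_{j-1}})$. So $\sigma_j\le a_j$, and by induction $\sigma_d\le t$. By Lemma 3.6(b), (8) and the strong Markov property, the bias is at most $Ce^{-cd}$.

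Each call returns $O(J^2)$ terms. Given the walk, each weight has second moment $O(J^2)$. The second moment of the output and the expected number of evaluations are therefore $J^{O(d)}$. The expected number of step queries is $mJ^{O(d)}$.

*Step 4: the full sum.* We have
$$(M^{-1}h)_v=\sum_{b\ge0}\alpha^{bm}\,\mathbb E_vH_{k_*}(X_{bm})+\gamma\sum_{t\ge0}\alpha^{t+1}\,\mathbb E_v\chi(X_t).$$
The weights in the two sums total $O(J)$ and $1/\Lambda$. Sample $b$ and $t$ in proportion to these weights. Reaching $X_{bm}$ and $X_t$ takes $O(1/\gamma)$ expected steps.

Take $d=C\log(1/\eta)$, so that the total bias is at most $\eta/2$, and average $J^{O(d)}\eta^{-2}$ samples. Chebyshev's inequality bounds the error. Aborting at a constant multiple of the bound on the expected cost makes the cost bound deterministic. ∎

### 3.3 Query analysis when the loss is nearly quadratic

It remains to express $u'$ through a short sequence of such sums. With $g_i$ taken at parameter $\theta'$, define
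$$(Tz)_i=\sum_{j:(i,j)\in B}P_{ij}\big(z_j+(\Lambda-1)z_i\big),$$
$$\mathcal N(z)_i=\sum_{j:(i,j)\in B}P_{ij}\big(f(z_j-z_i)+\Lambda z_i\big)+\gamma\big(g_i(z_i)+\Lambda z_i\big).$$
Both have the form of $h$ in Proposition 3.7, up to scaling. Moreover,
$$((M+T)z)_i=\sum_{j:(i,j)\notin B}P_{ij}(z_i-z_j)+\Lambda(\beta_i+\gamma)z_i .$$
Since the system for $u'$ is linear outside $B$, the vector $u'$ is a fixed point of $\Phi=(M+T)^{-1}\mathcal N$.

For $\tau\in[0,1]$, adding $\tau T$ to $M$ raises the diagonal and moves the nonpositive off-diagonal entries toward zero. Neumann series then give, entrywise,
$$0\le(M+\tau T)^{-1}\le M^{-1}. \tag{11}$$

**Lemma 3.8.** The map $\Phi$ contracts the norm $\max_i|z_i|/\omega_i$ by a constant factor less than one.

*Proof.* We have $\mathcal N(z)-\mathcal N(z')=\mathcal N'(z-z')$, where
$$(\mathcal N'e)_i=\sum_{j:(i,j)\in B}P_{ij}\big(c_{ij}e_j+(\Lambda-c_{ij})e_i\big)+\gamma(\Lambda-a_i)e_i$$
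and $c_{ij},a_i\in[\lambda,\Lambda]$ are secant slopes. The matrix $\mathcal N'$ is nonnegative, and $\mathcal N'\omega\le\Lambda W(\beta+\gamma)$. By (7),
$$(M+T-\mathcal N')\omega\ge\tfrac{\delta^2}{16}(\beta+\gamma)\ge c\,\mathcal N'\omega .$$
So the nonnegative matrix $(M+T)^{-1}\mathcal N'$ maps $\omega$ to at most $\omega/(1+c)$. ∎

Put $A=M^{-1}T$, so that $\Phi=(I+A)^{-1}M^{-1}\mathcal N$.

**Lemma 3.9.** We have $\|A\|\le C$. For every $d$ there are graph-independent numbers $b_0,\dots,b_d$ with $|b_k|\le C2^k$ and
$$\Big\|(I+A)^{-1}-\sum_{k\le d}b_kA^k\Big\|\le Ce^{-cd}.$$

*Proof.* We have $T\ge0$ and $T\mathbf 1=\Lambda\beta$, so (8) bounds $\|A\|$. By (8) and (11), the matrix
$$(I+\tau A)^{-1}=I-\tau(M+\tau T)^{-1}T$$
has norm at most $C$ for $\tau\in[0,1]$. By Neumann series it is analytic and bounded on a complex neighborhood $\Omega\subset\{|\tau|<2\}$ of $[0,1]$ of constant width.

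Let $\psi(\zeta)=\log(1-a\zeta)/\log(1-a)$. Then $\psi(0)=0$ and $\psi(1)=1$. For a constant $a<1$ close to $1$, the function $\psi$ maps a disc of radius greater than one into $\Omega$.

Take the degree-$d$ Taylor polynomial of $(I+\psi(\zeta)A)^{-1}$ and evaluate it at $\zeta=1$. Near $\zeta=0$ this function equals $\sum_k(-\psi(\zeta))^kA^k$, so the result has the form $\sum_{k\le d}b_kA^k$. Cauchy's estimates give both bounds. ∎

> **Algorithm** `nonlin-walk` (a description of the levels)
>
> 1. Set $y=0$, $\eta=c\varepsilon/J$ and $d=\lceil C\log(1/\eta)\rceil$.
> 2. For each stage, define $B$ from $y$ and set $z=y$. Repeat $z\leftarrow\sum_{k\le d}b_kA^kM^{-1}\mathcal N(z)$ a total of $d$ times, and then set $y=z$.
> 3. Return $y_v$.

*Proof of Theorem 3.2.* Treat each application of $M^{-1}$ as one level, computed by Proposition 3.7. Within one update, vectors and errors grow by at most $C^d=\eta^{-O(1)}$. So tolerances $\eta^{O(1)}$ make each update equal to $\Phi(z)$ within $\eta$.

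By Lemma 3.8 the iterates stay bounded, and the stage ends with $\|z-u'\|\le C\eta\le\min(\varepsilon,\rho/8)$. This is a valid guide for the next stage.

There are $L=O(\log^2\frac1\eta)$ levels. Each has $N=\exp(O(\log^2\frac1\eta))$ and $Q=O(N/\gamma)$. Lemma 2.3 gives a total of $\gamma^{-1}\exp(O(\log^4\frac1\eta))$ step queries.

The error is at most $3\varepsilon$, counting Lemmas 2.2 and 3.5, and we rescale $\varepsilon$. Those two lemmas are the only places where the constants depend on $\varepsilon$. Neither is used in the second case of the theorem. ∎

### 3.4 Query analysis when the loss is a power

For power losses we use many short stages and linearize at the start of each.

**Proposition 3.10.** Consider (2) with $f,g_i\in C^1$. Suppose $\log f'$ and $\log(-g_i')$ are $(1/\tau)$-Lipschitz. Suppose also that $\gamma^{b}\le f'\le\gamma^{-b}$ and $\gamma^b\le\tau\le1$ for a constant $b$. Then $u_v$ can be estimated within $\gamma$, with probability at least $0.9$, using $\exp(O(\tau^{-1}\log^2\frac1\gamma))$ step queries.

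*Proof.* Use $\lceil128R/\tau\rceil$ equal stages. Suppose $\|y-u^\theta\|\le\gamma^{b'}$ for a large constant $b'$. Put $c_{ij}=f'(y_j-y_i)$ and $a_i=-g_i'(y_i)$, and define
$$(\mathcal Le)_i=\sum_jP_{ij}c_{ij}(e_i-e_j)+\gamma a_ie_i,\qquad\Gamma(e)_i=\sum_jP_{ij}c_{ij}(e_i-e_j)^2+\gamma a_ie_i^2 .$$
The inverse $\mathcal G=\mathcal L^{-1}$ is nonnegative. The norm $\|h\|_*=\|\mathcal G|h|\|$ satisfies $\|h\|_*\le\|h\|/(\gamma\lambda)$. The entrywise identity $\Gamma(e)=2e\,\mathcal Le-\mathcal L(e^2)$ gives
$$\mathcal G\,\Gamma(\mathcal Gh)\le2\|h\|_*^2 . \tag{12}$$

Write $\mathcal E^{\theta'}(y+e)=h_0-\mathcal Le+\mathcal Q(e)$, where $h_0=\mathcal E^{\theta'}(y)$. Our choices of stage length and $b'$ give $\|h_0\|_*\le\tau/64$.

For $|t|\le\tau$ we have $|f'(z+t)-f'(z)|\le2f'(z)|t|/\tau$, and similarly for $-g_i'$. So for $\|e\|,\|e'\|\le\tau/2$, Cauchy–Schwarz gives, entrywise,
$$|\mathcal Q(e)-\mathcal Q(e')|\le\tfrac2\tau\big(\sqrt{\Gamma(e)}+\sqrt{\Gamma(e')}\big)\sqrt{\Gamma(e-e')} .$$
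Apply $\mathcal G$, use Cauchy–Schwarz again, and then use (12). For $\|h\|_*,\|h'\|_*\le\tau/16$ this gives
$$\|\mathcal Q(\mathcal Gh)-\mathcal Q(\mathcal Gh')\|_*\le\tfrac4\tau\big(\|h\|_*+\|h'\|_*\big)\|h-h'\|_* .$$
Thus $h\mapsto h_0+\mathcal Q(\mathcal Gh)$ is a $\frac12$-contraction from the ball of radius $\tau/16$ into the ball of radius $\tau/32$. Its fixed point $h$ satisfies $y+\mathcal Gh=u^{\theta'}$.

Iterate $e\leftarrow\mathcal G(h_0+\mathcal Q(e))$ from $e=0$. A sup-norm error $\zeta$ in $e$ changes $\mathcal Q(e)$ by at most $\gamma^{-O(1)}\zeta$ in $\|\cdot\|_*$. So $O(\log\frac1\gamma)$ levels with tolerance $\gamma^{O(1)}$ give $\|y+e-u^{\theta'}\|\le\gamma^{b'}$.

To evaluate a level, put $Z=\gamma^{-b}+\Lambda$. Run the walk that proposes $j\sim P_{i\cdot}$, moves with probability $c_{ij}/Z$, dies with probability $\gamma a_i/Z$, and otherwise stays. Then $(\mathcal Gh)_i$ is $1/Z$ times the expected sum of $h$ along this walk.

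The lifetime is dominated by a geometric variable of mean $\gamma^{-O(1)}$. Each entry of $h_0+\mathcal Q(e)$ is a one-step expectation of a quantity of size $\gamma^{-O(1)}$. So Lemma 2.3 applies with $N,Q=\gamma^{-O(1)}$ and $L=O(\tau^{-1}\log\frac1\gamma)$. ∎

*Proof of Theorem 3.3.* For the power loss, define $\tilde f(0)=0$ and $\tilde f'(t)=f'(\min(1,\max(|t|,\tau_0)))$. Then $|\tilde f-f|\le C\tau_0^{q-1}$ on $[-1,1]$, and $\log\tilde f'$ is $(C/\tau_0)$-Lipschitz. For Berq, also interpolate $\log f'$ linearly across its jump on $[\delta,\delta+\tau_0]$. This adds an error $O(\tau_0)=O(\tau_0^{q-1})$.

Take $\tau_0=c\gamma^{1/(q-1)}$, so that Lemma 2.2 applies, and use Proposition 3.10 with $\tau=\tau_0/C$. For $t^2/2+|t|^3/3$, take $\tilde f'(t)=1+2\min(|t|,1)$ and a constant $\tau$. ∎

## 4 Lower bounds – Query complexity analysis

### 4.1 Worst-case nodes

When $f$ is not linear, a list of increments can have negative sum while its $f$-values have positive sum. The diffusion then feels seeds in a direction that random exploration almost never follows.

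**Theorem 4.1.** Let $0\le\kappa<f(1/8)$. Consider an algorithm that estimates $x_v$ within $1/5$, with probability at least $2/3$, on unweighted forests. In the worst case it needs the following numbers of list queries.

(a) For $|t|^q/q$ with $q>1$, $q\ne2$, and for Berq: $\exp(\Omega(\gamma^{-1/(q-1)}))$, even with bounded degrees.

(b) For $t^2/2+|t|^q/q$ with $2<q<3$: $\exp(\Omega(\gamma^{-(3-q)/(q-1)}))$, even with degrees $O(\gamma^{-1/2})$.

(c) For a nearly quadratic loss: $\Omega(1/\gamma)$, even with bounded degrees.

For each of these losses there is an integer $D_0$ with $f(2t)\le D_0f(t)$ on $[0,1/2]$.

Take $D\ge D_0$, $0<\tau\le1/32$, and increments $\xi_1,\dots,\xi_D\in[-2\tau,2\tau]$. In a complete $D$-ary tree with root $v$, set $z_v=1/2$. Give the children of a node $i$ the values $z_i+\xi_1,\dots,z_i+\xi_D$, in any order.

Stop each path from the root the first time that $z\le0$, or $z\ge3/4$, or the depth reaches a parameter $H$. A stop is *live* if $z>0$ there. Let $S$ consist of the live stops and all their descendants.

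**Lemma 4.2.** Suppose that
$$\sum_kf(\xi_k)\ge f(2\tau)+2(D+1)\gamma f(1). \tag{13}$$
If the tree extends far enough below depth $H$, then $x_v\ge1/2$.

*Proof.* Below a stop that is not live, keep $z$ constant. Below a live stop, add $\tau,\tau/2,\tau/4,\dots$ in successive generations. Then $z\le3/4+4\tau\le7/8$. We check that $F_i(z)\ge0$ wherever $z_i>0$.

Before a stop, this follows from (13), because the parent contributes at least $-f(2\tau)$ and $f(z_i)+\kappa\le2f(1)$.

At a seed, the node term in (1) is at least $\gamma(f(1/8)-\kappa)>0$. At a seed that is not a leaf, the children contribute $Df(t)$ for some $t\le\tau$, and the parent contributes at least $-f(2t)$. At a leaf, the parent's contribution tends to zero with the depth of the tree. Lemma 2.1 now gives $x\ge z$. ∎

**Lemma 4.3.** Suppose $\tau\le1/32$ and $e:=|f(2\tau)-2f(\tau)|\ge20\gamma f(1)$. Then for some $D=O(D_0+f(2\tau)/e)$, the task in Theorem 4.1 needs at least
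$$\frac{\exp(2/(9D\tau))}{8(D+2)}$$
queries on forests of maximum degree $D+1$.

*Proof.* Let $a=\max(D_0,\lceil4f(2\tau)/e\rceil)$, and choose the increments as follows.

- If $f(2\tau)<2f(\tau)$, use $2a-1$ copies of $\tau$ and $a$ copies of $-2\tau$.
- Otherwise, use $a$ copies of $2\tau$ and $2a+1$ copies of $-\tau$.

In both cases $\sum\xi_k=-\tau$, $\sum f(\xi_k)=ae-f(\tau)$, and $a\le D\le5a-1$. Since $ae/2\ge2f(2\tau)$ and $ae/2\ge10a\gamma f(1)$, condition (13) holds.

Order the increments independently and uniformly at random at every node. Along a fixed path from the root, they are independent, have mean $-\tau/D$, and lie in an interval of length $3\tau$. Hoeffding's lemma gives $\mathbb Ee^{\vartheta\xi}\le1$ for $\vartheta=8/(9D\tau)$.

By the maximal inequality, the path reaches $3/4$ with probability at most $e^{-\vartheta/4}$. The probability that it stays positive until depth $H$ tends to zero as $H\to\infty$. For large $H$, every fixed node is therefore a seed with probability at most $2e^{-\vartheta/4}$. Yet $x_v\ge1/2$ always.

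On the same tree without seeds, $x_v=0$. Add the same very long separate path to both instances, so that the random-node queries of a $Q$-query algorithm hit the tree with probability at most $1/12$. Here $Q$ is any number below the claimed bound.

On the seedless instance the algorithm sees at most $Q(D+2)$ nodes. It behaves identically on the other instance unless one of those nodes is a seed. Distinguishing the instances thus requires $2Q(D+2)e^{-\vartheta/4}\ge1/4$. ∎

*Proof of Theorem 4.1.* In (a) and (b), $e$ is a positive constant times $\tau^{q-1}$ for small $\tau$. Apply Lemma 4.3 with $\tau=C\gamma^{1/(q-1)}$. In (a), $D=O(1)$. In (b), $D=O(\tau^{2-q})=O(\gamma^{-1/2})$, so $1/(D\tau)=\Omega(\tau^{q-3})$.

For (c), use Lemma 4.2 with $D=2D_0$, all increments equal to $\tau=C\gamma$, and large $H$. There is no seed at depth less than $1/(4\tau)$. Compare with the seedless tree, padded as above. ∎

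### 4.2 Typical nodes

The hard node in Theorem 4.1 is a vanishing part of its graph. In the range $1<q<2$ recommended in [1] for clustering, the difficulty also occurs at a random node. This holds even when a constant fraction of all nodes are seeds.

**Theorem 4.4.** Let $\ell(t)=|t|^q/q$ with $1<q<2$, and let $0\le\kappa\le1/32$. There are $\varepsilon_0,c>0$, depending only on $q$, with the following property. For all small $\gamma$ there is a stochastic block model of expected degree about $\gamma^{-4}$, whose seed set is a union of blocks. On this model, every algorithm that starts at a uniformly random node $v$ and makes at most
$$\exp\big(c\,\gamma^{-(2-q)/(2q)}\big)$$
list queries misses $x_v$ by more than $\varepsilon_0$ with probability at least $c$.

*Proof.* Put $h=\lfloor(48\gamma)^{-1/q}\rfloor$, $N=4Kh$ and $p=c_1\gamma$. The integer $K\ge4$ and the constant $c_1>0$ are fixed below. The block types are the elements $a\in\mathbb Z_N$, and $|a|$ is the cyclic distance to $0$. Define
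$$\Pi(a,b)=\tfrac{1-p}2\,\mathbf 1\{b=a\pm1\}+\tfrac pN .$$
Take $n=\lceil e^{1/\gamma}\rceil$ nodes with independent uniform types, and put $d=\gamma^{-4}$. Join nodes of types $a,b$ independently with probability $dN\,\Pi(a,b)/n$. The seeds are the nodes with $|a|\le h$.

*Step 1: the solution depends on the type.* Given its type $a$ and its degree, a node has neighbors with independent types of law $\Pi(a,\cdot)$. Fix a function $z:\mathbb Z_N\to[0,1]$. Since $dp^2\gg\log n$, Chernoff and Hoeffding bounds show that, with probability $1-o(1)$, every node $i$ of every type $a$ satisfies
$$\big|F_i(z)-Lz(a)-\gamma(f(s_i-z_a)-\kappa)\big|\le3p, \tag{14}$$
where $Lz(a)=\frac12\big(f(z_{a+1}-z_a)+f(z_{a-1}-z_a)\big)$. We use (14) for two functions.

For nonnegative numbers $I_0,I_1,\dots$ vanishing from index $Kh$ on, consider $z_a=\sum_{b\ge|a|}I_b^{1/(q-1)}$. It has $Lz(0)=-I_0$ and $Lz(a)=(I_{|a|-1}-I_{|a|})/2$ for $a\ne0$.

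For a lower bound on $x$, take $I_b=\frac\gamma4\max(0,\min(3b,4h-b))$. Then
$$z_a\le f(z_a)\le(4h)^{q-1}\cdot\tfrac34\gamma h\le\tfrac1{16}.$$
On the seeds, $Lz\ge-3\gamma/8$ and $f(1-z_a)\ge15/16$. On the rest of the support, $Lz=\gamma/8$. If $3c_1\le1/32$, then (14) gives $F_i(z)\ge0$ on the support, so $x\ge z$.

For $|a|\le3h$, the value $z_a$ is at least a constant times $h(\gamma h)^{1/(q-1)}$. This is bounded below by a constant depending only on $q$, which we call $4\varepsilon_0$.

For an upper bound, take $I_b=\gamma f(\varepsilon_0)\max(0,Kh-b)$, and replace the resulting $z$ by $\min(1,\varepsilon_0+z)$. Choose $K$ so large that this function equals $1$ on the seeds. Where it equals $1$, every term of $F_i$ is nonpositive.

Elsewhere $s_i=0$ and $Lz\le\gamma f(\varepsilon_0)/2$. So (14) gives $F_i(z)\le0$ if $3c_1\le f(\varepsilon_0)/2$. Fix $c_1$ to satisfy both constraints.

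We conclude that, with probability $1-o(1)$:

- $x_i\ge4\varepsilon_0$ on the *warm* types $2h\le|a|\le3h$;
- $x_i\le\varepsilon_0$ on the *cold* types $|a|\ge Kh$.

Each class contains at least a $1/(2K)$ fraction of the types.

*Step 2: queries do not reveal the type.* Let $Q=n^{o(1)}$ be the query budget. We couple the exploration to a branching process, one query at a time. The errors come from edges to nodes already seen, from conditioning unseen nodes on missing edges, and from Poisson approximation. They total $\mathrm{poly}(Q,d,N)/n=o(1)$.

So we may assume the algorithm explores the following forest. Every node has Poisson$(d)$ children. Independently, each child is a *move* with probability $1-p$, and has its parent's type plus a uniform sign. Otherwise it is a *reset*, and has a uniform type. Roots count as resets, and each random-node query supplies a new root.

Call a type *far* if $|a|\ge2h$. At least half of all types are far, including the warm and cold ones. Call a node *hidden* if the last reset on its path from the root has a far type.

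Consider a modified oracle that reports every hidden node as a non-seed. Its answers are determined by the data $\mathcal R$ consisting of the shape of the forest, the set of hidden nodes, and the types of the other nodes. A child of a hidden node fails to be hidden only through a reset, whose law does not depend on the parent's type. So the law of $\mathcal R$ is the same for every far type of $v$.

Given $\mathcal R$, the edges between hidden nodes are independent. Each is a reset with probability at least $p/2$, and otherwise is a move with a uniform sign. A hidden node is a seed only if the moves since its last reset sum to at least $h$ in absolute value.

Read the edges upward from a hidden node, and put $t=\lceil h/\sqrt p\rceil$. By Hoeffding's maximal inequality, the conditional probability that the node is a seed is at most
$$(1-p/2)^t+2e^{-h^2/(2t)}\le3e^{-h\sqrt p/4}.$$
The nodes seen in the modified run are determined by $\mathcal R$ and the algorithm's coins, and their expected number is $O(dQ)$. Also $h\sqrt p=\Theta(\gamma^{-(2-q)/(2q)})$. For small $c$, a union bound shows that the true and modified runs agree with probability $1-o(1)$.

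Hence the output laws for warm $v$ and for cold $v$ are $o(1)$ apart in total variation. A correct output is at least $3\varepsilon_0$ in the first case and at most $2\varepsilon_0$ in the second. The algorithm errs with probability at least $1/(2K)-o(1)$. ∎

## 5 Related work and discussion

The closest work on the single-entry problem is linear. Andoni, Krauthgamer and Pogrow [5] estimate one coordinate of a symmetric diagonally dominant system by random walks, and show that general positive semidefinite systems are much harder. Later work treats other diagonally dominant systems [6] and sharpens the bounds for PageRank [7]. Every Jacobian of (2) is diagonally dominant, so the hardness in Section 4 comes from the nonlinearity. The solvers we know for nonlinear graph systems either process the whole graph [8, 20] or pay for the seed volume [1, 9]. Our lower bounds are consistent with the latter because our hard instances have very large seed sets.

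Nested simulation is well studied elsewhere. Chen and Goldberg [11] approximate optimal stopping values with horizon $T$ at cost $T^{O(1/\varepsilon)}$ for fixed $\varepsilon$. Multilevel Picard methods [12] treat semilinear equations, with constants that grow exponentially with the horizon times the strength of the nonlinearity. Such ideas suit the node term of (2), which has strength $\gamma$. The edge term has constant strength over $1/\gamma$ steps. To our knowledge, no bound polynomial in $1/\gamma$ and independent of the graph and the seed set was known for it.

Several ingredients are borrowed.

- The exponential potential in Lemma 3.4 follows Kobylanski's treatment of quadratic backward stochastic equations [13]. The short stages and the contraction in Proposition 3.10 are a discrete version of Tevzadze's argument [14].
- The change of variable in Lemma 3.9 is Barvinok's [15].
- Counting redraws to estimate an inverse probability is geometric resampling [16].
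- Kaufman, Llorente and Wu [17, 18] showed that nonlinear harmonic measure on directed trees can be carried by sets of small dimension. Theorem 4.1 makes that phenomenon quantitative for undirected cuts.
- Proving local lower bounds through indistinguishable random trees, as in Theorem 4.4, follows work such as [19].

We believe that the bisection estimator of Proposition 3.7, the third-order threshold, and the query bounds themselves are new.

Theorem 3.2 is an asymptotic statement, and its constants are far too large for direct use. Some growth is necessary. For the $q$-Huber loss with $\delta\le1/32$, Lemma 4.3 with $\tau=\delta$ forces $\exp(\Omega_q(1/\delta))$ queries as $\delta\to0$, once $\gamma$ is small in terms of $\delta$. We have not determined the best dependence on $\varepsilon$, whether the borderline loss $t^2/2+|t|^3/3$ admits a polynomial bound, or the exact exponent for typical nodes.
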